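\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{On the Sample Complexity of Nonsmooth Stationarity\\ under Unlimited Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Is the radius in Goldstein stationarity only a computational convenience? We study learners that see each sampled function in full and have unlimited computation. For convex Lipschitz losses in dimension $d$, one perturbed empirical minimization finds a point with a population subgradient of norm at most $\epsilon$ from $O(d\epsilon^{-2})$ samples, with no radius and no smoothness. We prove that no dimension-free guarantee of this kind exists, even for $\epsilon=1/3$. This answers the rate question of Areces, Duchi and Sommers in both settings. Quantitatively, radius $\delta$ costs $\Omega(\epsilon^{-2}\log(1/\delta)/\log\log(1/\delta))$ samples in the convex case. Without convexity it costs $\widetilde\Omega(\delta^{-1}\epsilon^{-3})$, which matches one-pass methods up to logarithms for arbitrarily small radii and arbitrarily large gaps. The lower bounds use finite but extremely large dimensions.
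\end{abstract}

\section{Introduction}

A nonsmooth function may have small subgradients on only a tiny set. The standard remedy is Goldstein $(\delta,\epsilon)$-stationarity, which permits averaging subgradients over a ball of radius $\delta$ \cite{Gol,ZLJ}. In stochastic optimization the objective is a mean $F=\E f_\xi$. Methods that use each sample once need $O(\delta^{-1}\epsilon^{-3})$ samples to find such a point \cite{CMO}.

Oracle lower bounds explain why this many \emph{evaluations} are needed. They do not determine how much \emph{data} is needed, because one sample can be evaluated at many points. We make evaluations free and ask whether the radius still has a price.

\paragraph{Lower bounds that count evaluations.}
Arjevani et al.\ \cite{ACD} prove an $\Omega(\epsilon^{-4})$ bound for smooth stochastic first-order optimization. For $L$-Lipschitz objectives with initial gap $\Delta$, the Goldstein rate $\Delta L^2/(\delta\epsilon^3)$ is necessary with stochastic gradients \cite{CMO}, and with exact gradients for zero-respecting methods \cite{Kor}. Xia and Yuan \cite{XY} allow arbitrary sample reuse and prove that a further factor $d$ is necessary for function values. Zhang et al.\ \cite{ZWZ} treat the corresponding problem on a ball. The basic full-space Goldstein bounds require $\delta\gtrsim\Delta\epsilon/L^2$, and \cite{XY} asks about larger gaps and smaller radii. All these proofs rely on the algorithm reading only a small part of each sample.

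\paragraph{From evaluations to samples.}
Foster et al.\ \cite{FSS} study the global oracle, which returns whole sample functions. For $H$-smooth convex problems with a minimizer within distance $R$, they prove an upper bound $O(\epsilon^{-2}\log^3(HR/\epsilon))$ and a lower bound $\Omega(\epsilon^{-2})$. They also remove the dependence on $H$ in dimension one. Their lower bound is therefore consistent with a parametric rate for exact stationarity of nonsmooth convex functions. Areces, Duchi and Sommers \cite{ADS} prove convergence to exact stationarity and ask whether Lipschitz convex objectives admit a rate. The difficulty is that empirical subdifferentials need not converge uniformly. For nonconvex losses, Arora et al.\ \cite{ABG} note the absence of sample lower bounds beyond the convex ones.

\paragraph{The statistical price of the radius.}
We prove the distribution-free rate $\sqrt{d/n}$ for exact stationarity of convex risks, and show that the dimension cannot be removed. The lower bound shows that some dependence on the radius, or on the smoothness, is unavoidable even for convex losses. The same construction gives the nonconvex bound $\widetilde\Omega(\Delta L^2/(\delta\epsilon^3))$ with no lower restriction on $\delta$.

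The results have two limitations. The lower bounds are dimension-free statements, with instances of doubly exponential dimension or larger. We therefore do not determine the optimal dependence on $d$. Logarithmic factors also remain between the upper and lower bounds.

\paragraph{Origins of the techniques.}
The upper bound uses objective perturbation and its change of variables, from differential privacy \cite{CMS,KST}. A stability approach was suggested in \cite{ADS}. The lower bound uses the fingerprinting principle that an accurate estimate must correlate with some sample \cite{BUV,DSS}. Discarding the identified samples round by round comes from adaptive data analysis \cite{HU,SU}, and Livni \cite{Liv} applies that theory to gradient queries. Here the whole interaction must be placed inside a static function that the learner can inspect. For this we use averaged observables on tensor powers, a standard device in quantum measurement theory \cite{Har}. The nonconvex construction uses a multiscale embedding in the spirit of Bourgain's embedding of trees \cite{Bou}. The accuracy factor comes from a standard direct sum, as in \cite{FLL}.

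\paragraph{Organization.}
Section~\ref{sec:model} gives the model and results. Section~\ref{sec:core} constructs a feasibility problem that uses up one sample per stage and proves the convex lower bounds. Section~\ref{sec:nonconvex} proves the nonconvex bound, and Section~\ref{sec:upper} proves the upper bound. The appendix states the external tools.

\section{Oracle Model and Main Results}\label{sec:model}

An instance is a distribution over $L$-Lipschitz functions $f_\xi:\R^d\to\R$ with finite mean $F=\E f_\xi$. A learner receives $n$ independent functions in full and returns a point $\widehat x$. It may be any measurable randomized rule. Lower bounds in this model thus apply to every method that draws $n$ samples, however often it reuses them.

\paragraph{Notation.}
Norms are Euclidean or operator norms, and $c,C$ are positive universal constants. A function is $H$-smooth if its gradient is $H$-Lipschitz. We write $N_X$ for the normal cone of a convex set $X$. With $\partial$ the Clarke subdifferential, put
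\[
g_\delta(x)=\dist\Big(0,\conv\bigcup_{\|y-x\|\le\delta}\partial F(y)\Big).
\]
If $F$ is $H$-smooth, all gradients in this union lie within $H\delta$ of $\nabla F(x)$. Hence
\begin{equation}\label{eq:gold}
\|\nabla F(x)\|\le g_\delta(x)+H\delta .
\end{equation}
We say that a task \emph{requires} $n_0$ samples if, in some finite dimension, every learner succeeding with probability at least $2/3$ on all admissible instances has $n\ge n_0$.

\paragraph{Exact stationarity.}

\begin{theorem}[Distribution-free rate]\label{thm:upper}
Let every $f_\xi$ be convex, and let $X\subseteq\R^d$ be closed and convex. Suppose $F$ has a minimizer over $X$ of norm at most $R$. For $n\ge d$, draw $b\sim\mathcal N(0,L^2I/n)$ and set
\begin{equation}\label{eq:est}
\widehat x=\operatorname*{argmin}_{x\in X}\Big\{\frac1n\sum_{i=1}^nf_{\xi_i}(x)+\frac\lambda2\|x\|^2-\ip bx\Big\},
\qquad \lambda=\frac L{R\sqrt n}.
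\end{equation}
Then
\[
\E\dist\big(0,\partial F(\widehat x)+N_X(\widehat x)\big)\le17L\sqrt{d/n}.
\]
\end{theorem}

\begin{theorem}[No dimension-free rate]\label{thm:impossible}
For every sufficiently large integer $T$, there is a random instance in dimension at most $\exp\exp(CT\log T)$ with the following properties. Every sample is convex, $1$-Lipschitz and $T^{130(T+1)}$-smooth, and $F$ has a minimizer in the unit ball. Every learner with $n<T$ satisfies
\[
\mathbb P\big(\|\nabla F(\widehat x)\|\le1/3\big)\le1/100 .
\]
The same bound holds for $\dist(0,\nabla F(\widehat x)+N_X(\widehat x))$ when $X$ is the unit ball.
\end{theorem}

\paragraph{Goldstein stationarity.}

\begin{theorem}[Convex lower bound]\label{thm:convex}
Consider convex samples, with a minimizer of $F$ of norm at most $R$. If $\epsilon\le L/12$ and $\kappa=R/\delta\ge C$, then finding $g_\delta(\widehat x)\le\epsilon$ requires
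\[
c\,\frac{L^2}{\epsilon^2}\cdot\frac{\log\kappa}{\log\log\kappa}
\]
samples. If $F$ is also $H$-smooth, the same bound holds for finding $\|\nabla F(\widehat x)\|\le\epsilon$, with $\kappa=HR/\epsilon$.
\end{theorem}

\begin{theorem}[Nonconvex lower bound at every radius]\label{thm:nonconvex}
Consider instances with $F(0)-\inf F\le\Delta$. If $\kappa=\Delta/(\delta\epsilon)\ge C$ and $L/\epsilon\ge C\log\kappa$, then finding $g_\delta(\widehat x)\le\epsilon$ requires
\[
\frac{c}{\log^6\kappa}\cdot\frac{\Delta L^2}{\delta\epsilon^3}
\]
samples.
\end{theorem}

\subsection{Comparison of the bounds}

\begin{table}[ht]
\centering\small
\caption{Sample complexity under unlimited reuse, with $L=R=\Delta=1$. Tildes hide powers of the logarithm of the displayed quantity.}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Task & Dimension & Upper bound & Lower bound\\
\midrule
Convex, exact & $d$ & $O(d\epsilon^{-2})$ (Thm.~\ref{thm:upper}) & $\widetilde\Omega(\log\log d)$ (Thm.~\ref{thm:impossible})\\
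Convex, exact & any & none & $\infty$ (Thm.~\ref{thm:impossible})\\
Convex, $H$-smooth & any & $O(\epsilon^{-2}\log^3(H/\epsilon))$ \cite{FSS} & $\epsilon^{-2}\,\widetilde\Omega(\log(H/\epsilon))$ (Thm.~\ref{thm:convex})\\
Nonconvex, Goldstein & any & $O(\delta^{-1}\epsilon^{-3})$ \cite{CMO} & $\widetilde\Omega(\delta^{-1}\epsilon^{-3})$ (Thm.~\ref{thm:nonconvex})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof overview}

The lower bounds share a feasibility problem with $T$ stages. At stage $t$ the learner must choose a vector on a hidden hyperplane, whose normal depends on the earlier choices. Each sample holds a noisy copy of that normal. A choice that reaches the hyperplane must overfit at least one useful sample. That sample then carries essentially no information about later normals along the chosen history. Completing all stages therefore takes $T$ samples.

Two properties connect this problem to optimization. At any \emph{fixed} feasible history, almost every sample agrees with the population. Also, the stages can be placed at geometrically decreasing scales, where their nonlinear dependence on earlier stages is negligible. A convex objective can then enforce all stages, with $\log(1/\delta)=O(T\log T)$. A nonconvex objective can magnify the scales one after another, at a constant cost in objective value per doubling. This replaces $\log(1/\delta)$ by $\Delta/(\delta\epsilon)$, up to logarithms.

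\section{Construction and Proof of the Convex Bounds}\label{sec:core}

Throughout, $T$ exceeds a sufficiently large universal constant, and
\[
\eta=T^{-5},\quad \tau=T^{-12},\quad r=T^{50},\quad K=T^{130},\quad \omega=4r/K,\quad \upsilon=e^{-T^2}.
\]

\subsection{Histories, features and samples}

\paragraph{Key idea.}
A sample must stop being informative after a history that overfits it. Multiplying by a cutoff would not achieve this, because our features are analytic and values on an open set determine the rest. We instead let each sample reveal a hidden matrix only on a linear subspace. The features of overfitting histories are nearly orthogonal to that subspace.

\paragraph{Features.}
A history is $a=(a_1,\dots,a_T)$, where $a_t=K^{-t}\theta_t\in\R^{d_t}$ and $\|\theta_t\|\le2$. The histories form a compact convex set $\X$ of diameter at most $8/K$, containing $0$. Define unit vectors by
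\[
k_1=1,\qquad b_t=\tfrac13\big(k_t,\ \theta_t,\ \sqrt{8-\|\theta_t\|^2}\big),\qquad
k_{t+1}=k_t^{\otimes r}\otimes b_t^{\otimes r}.
\]
Thus $k_t\in\R^{m_t}$ depends only on $a_1,\dots,a_{t-1}$. Take $d_t=\lceil\upsilon^{-4}\rceil m_t$. Since $m_{t+1}=[m_t(m_t+d_t+1)]^r$, the total dimension is at most $\exp\exp(CT\log T)$.

\begin{lemma}[Feature derivatives]\label{lem:features}
Along a line segment in $\X$, put $\sigma_t=\sum_{s<t}(2r)^{t-s}\|\dot\theta_s\|$. Then $\|\dot k_t\|\le\sigma_t$ and $\|\ddot k_t\|\le\sigma_t^2$. Consequently, if $\|M\|\le2$ and $p(a)=\ip{\theta_t}{Mk_t}$, then
\begin{align}
\|k_t(a)-k_t(a')\|&\le\omega K^t\|a-a'\|,\label{eq:klip}\\
|p(a)-p(a')|&\le K^t\big(2\|a_t-a_t'\|+4\omega\|a-a'\|\big)\le3K^t\|a-a'\|.\label{eq:plip}
\end{align}
\end{lemma}

\begin{proof}
On the ball of radius $2$, the first two derivatives of $\sqrt{8-\|\theta\|^2}$ have norm at most $1$. By induction, each of the $2r$ unit factors of $k_{t+1}$ has first derivative at most $\sigma_t+\|\dot\theta_t\|$, and second derivative at most the square of this number. The product rule gives the claim, since $\sigma_{t+1}=2r(\sigma_t+\|\dot\theta_t\|)$. Finally, $K^{-t}\sigma_t\le\sum_{j\ge1}(2r/K)^j\|\dot a\|\le\omega\|\dot a\|$.
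\end{proof}

\paragraph{Samples.}
The hidden parameter is $U=(U_1,\dots,U_T)$. A sample has noise matrices $G_{\xi,t}$. All these matrices are independent, of size $d_t\times m_t$, with independent $\mathcal N(0,1/d_t)$ entries. Starting from $Q_{\xi,1}=1$, define
\begin{equation}\label{eq:sample}
M_{\xi,t}=U_tQ_{\xi,t}+\eta G_{\xi,t},\qquad Q_{\xi,t+1}=Q_{\xi,t}^{\otimes r}\otimes\Pi_{\xi,t}.
\end{equation}
The projector $\Pi_{\xi,t}$ is obtained from $M_{\xi,t}$ as follows. Write
\[
p_t(a)=\ip{\theta_t}{U_tk_t},\qquad p_{\xi,t}(a)=\ip{\theta_t}{M_{\xi,t}k_t}
\]
for the true and sample \emph{scores}. The symmetric matrix
\[
O=\frac92\begin{pmatrix}0&M_{\xi,t}^\top&0\\ M_{\xi,t}&0&0\\0&0&0\end{pmatrix}
\]
satisfies $\ip{b_t}{Ob_t}=p_{\xi,t}(a)$. Let $O^{(j)}$ act as $O$ on the $j$th of $r$ tensor factors. Then $\Pi_{\xi,t}$ is the spectral projector of $r^{-1}\sum_jO^{(j)}$ for the interval $(-\infty,1+2\tau]$.

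Each $Q_{\xi,t}$ is an orthogonal projector determined by $M_{\xi,1},\dots,M_{\xi,t-1}$. Every sample function below is determined by the matrices $M_{\xi,t}$, and we give the learner those matrices.

Call $U$ \emph{regular} if all singular values of all $U_t$ lie in $[0.9,1.1]$. Call $\xi$ \emph{regular} if $\|G_{\xi,t}\|\le2$ for every $t$. When both are regular, $\|M_{\xi,t}\|\le2$. Call $\xi$ \emph{typical at $a$} if it is regular and $|\ip{\theta_t}{G_{\xi,t}k_t}|\le\upsilon$ for all $t$. By Lemma~\ref{lem:tools}(a) and Chebyshev's inequality, $U$ is regular with probability at least $1-\upsilon$. For each fixed $a$, the sample is typical at $a$ with probability at least $1-\upsilon$.

\paragraph{Visibility.}
Put $q_{\xi,t}(a)=\|Q_{\xi,t}k_t\|^2$ and $\pi_{\xi,t}(a)=\|\Pi_{\xi,t}b_t^{\otimes r}\|^2$. Then
\begin{equation}\label{eq:qrec}
q_{\xi,t+1}=q_{\xi,t}^r\,\pi_{\xi,t},\qquad \|Q_{\xi,t}k_t-k_t\|^2=1-q_{\xi,t}.
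\end{equation}
Expand $b_t$ in an eigenbasis of $O$. Its squared coefficients define a distribution on the eigenvalues, with mean $p_{\xi,t}$. The number $\pi_{\xi,t}$ is the probability that an average of $r$ independent draws is at most $1+2\tau$. If $\|M_{\xi,t}\|\le2$, the draws lie in $[-9,9]$. With $\pi_0=\exp(-r\tau^2/162)$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
p_{\xi,t}\le1+\tau\ \Longrightarrow\ \pi_{\xi,t}\ge1-\pi_0,\qquad
p_{\xi,t}\ge1+3\tau\ \Longrightarrow\ \pi_{\xi,t}\le\pi_0 .
\end{equation}

\begin{lemma}[Agreement at fixed histories]\label{lem:visible}
Let $U$ and $\xi$ be regular.
\begin{enumerate}
\item[(a)] If $p_{\xi,s}(a)\le1+\tau$ for all $s<t$, then
\[
\|M_{\xi,t}k_t-U_tk_t\|\le3\eta,\qquad
\big|p_{\xi,t}-p_t-\eta\ip{\theta_t}{G_{\xi,t}k_t}\big|\le\upsilon .
\]
\item[(b)] Suppose $\xi$ is typical at $a$ and $p_t(a)\le1+\tau/2$ for all $t$. Then (a) applies at every stage, and $|p_{\xi,t}(a)-p_t(a)|\le2\upsilon$.
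\end{enumerate}
\end{lemma}

\begin{proof}
Under the hypothesis of (a), equations \eqref{eq:qrec} and \eqref{eq:hoeff} give $1-q_{\xi,s+1}\le r(1-q_{\xi,s})+\pi_0$ for $s<t$. Hence $1-q_{\xi,t}\le r^T\pi_0\le\upsilon^2/9$. Therefore $M_{\xi,t}k_t$ lies within $\upsilon/2$ of $U_tk_t+\eta G_{\xi,t}k_t$, which proves (a). Part (b) follows by induction on $t$, since $2\upsilon\le\tau/2$.
\end{proof}

\subsection{The information bound under unlimited reuse}

\paragraph{Key idea.}
The posterior mean of a Gaussian parameter is shrunk toward zero. If the posterior score is close to $1$, some visible sample must have a score noticeably above $1$. That sample is invisible at the next stage.

\begin{theorem}[One sample per stage]\label{thm:core}
Let $n<T$, and condition $U$ on being regular. Any $\widehat a\in\X$ computed from $n$ samples and independent randomness satisfies
\[
\mathbb P\big(p_t(\widehat a)\ge1-\tau\text{ for all }t\big)\le1/100 .
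\]
\end{theorem}

\begin{proof}
First use the unconditioned law of $U$, and index the samples by $i\le n$. Each $Q_{i,t}$ is a function of earlier observed matrices. The likelihood of all the data is therefore proportional to
\[
\prod_t\prod_i\exp\Big(-\frac{d_t}{2\eta^2}\|M_{i,t}-U_tQ_{i,t}\|_F^2\Big).
\]
Given all the data, including later stages, the rows of $U_t$ are independent Gaussians with covariance at most $I/d_t$. The posterior mean $\widehat U_t$ satisfies
\begin{equation}\label{eq:shrink}
\eta^2\widehat U_t=\sum_i(M_{i,t}-\widehat U_t)Q_{i,t}.
\end{equation}
Evaluate all features and scores at $\widehat a$, and put $\widehat p_t=\ip{\theta_t}{\widehat U_tk_t}$. Conditionally on the data and the learner's randomness, $p_t-\widehat p_t$ is centered with variance at most $4/d_t$. Outside an event of probability at most $1/200$, the parameter and all samples are regular and $|p_t-\widehat p_t|\le\tau$ for every $t$. We show that the learner fails whenever these conditions hold.

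Suppose instead that it succeeds, so that $\widehat p_t\ge1-2\tau$ for all $t$. Solving \eqref{eq:shrink} for $\widehat U_t$ gives $\|\widehat U_t\|\le2n/\eta^2$. Thus $\|\theta_t\|\,\|M_{i,t}-\widehat U_t\|\le T^{12}$. Call sample $i$ \emph{alive at $t$} if $q_{i,t}\ge e^{-T}$. By \eqref{eq:qrec}, the set of alive samples can only shrink. Equation \eqref{eq:shrink} gives
\begin{equation}\label{eq:finger}
\eta^2\widehat p_t=\sum_i\ip{\theta_t}{(M_{i,t}-\widehat U_t)Q_{i,t}k_t}.
\end{equation}
A sample not alive at $t$ contributes at most $T^{12}e^{-T/2}\le\tau$.

A sample alive at $t+1$ has $q_{i,t}^r\ge e^{-T}$, and hence $1-q_{i,t}\le T/r$. It also has $\pi_{i,t}\ge e^{-T}>\pi_0$, and hence $p_{i,t}\le1+3\tau$. Its contribution is at most
\[
p_{i,t}-\widehat p_t+T^{12}\sqrt{T/r}\le6\tau .
\]
If no sample is lost between $t$ and $t+1$, then \eqref{eq:finger} gives $\eta^2/2\le6T\tau$. This is false for $T>12$. Each of the $T$ stages therefore loses a sample, which contradicts $n<T$.

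The unconditioned success probability is at most $1/200$. Conditioning on regular $U$ increases it by a factor of at most $2$.
\end{proof}

From now on $U$ is conditioned to be regular.

\subsection{A convex objective}

\paragraph{Key idea.}
We penalize stage $t$ with weight $K^{-t}$. A violation at any stage then produces a large gradient in $a_t$, while the curvature of earlier stages absorbs the nonconvexity of later ones. An infimal convolution makes the sum Lipschitz.

Put $J=T^{13}$. If all $\|M_{\xi,t}\|\le2$, define on $\X$
\[
h_\xi(a)=\sum_tK^{-t}\big[\|\theta_t\|^2+J(p_{\xi,t}(a)-1)^2\big].
\]
Otherwise put $h_\xi=0$. Define $h$ by the same formula with the true scores.

\begin{lemma}[Convexity and gradients]\label{lem:convex}
The functions $h$ and $h_\xi$ are convex. For regular $\xi$,
\begin{equation}\label{eq:hgrad}
\nabla_{a_t}h_\xi=2\theta_t+2J(p_{\xi,t}-1)M_{\xi,t}k_t+E_t,\qquad\|E_t\|\le40J\omega .
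\end{equation}
The analogous formula holds for $h$.
\end{lemma}

\begin{proof}
Every score satisfies $|p-1|\le5$ and $|\ddot p|\le4\|\dot\theta_t\|\sigma_t+4\sigma_t^2$. The second derivative of the $t$th bracket is therefore at least
\[
2\|\dot\theta_t\|^2-40J(\|\dot\theta_t\|\sigma_t+\sigma_t^2)\ge\|\dot\theta_t\|^2-440J^2\sigma_t^2 .
\]
Cauchy--Schwarz gives $\sum_tK^{-t}\sigma_t^2\le(8Tr^2/K)\sum_tK^{-t}\|\dot\theta_t\|^2$. Since $3520J^2Tr^2/K\le1$, convexity follows. The term $E_t$ collects the later stages, and Lemma~\ref{lem:features} bounds it by $40J\sum_{j\ge1}(2r/K)^j$.
\end{proof}

With $\mu=K^{-T-1}$, the sample functions are
\[
\bar h_\xi(x)=\min_{a\in\X}\{h_\xi(a)+\|x-a\|\},\qquad
f_\xi(x)=\min_z\Big\{\bar h_\xi(z)+\frac{\|x-z\|^2}{2\mu}\Big\}.
\]
Each $f_\xi$ is convex, $1$-Lipschitz and $\mu^{-1}$-smooth. Projection onto $\X$ does not increase any $f_\xi$, so $F$ has a minimizer in $\X$.

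\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Fix $U$ and a point $x$. Let $a$ minimize $h(a)+\frac12\|x-a\|$ over $\X$. Optimality gives a vector $v\in\nabla h(a)+N_\X(a)$ with $\|v\|\le1/2$. If $x\ne a$, then $v=w/2$, where $w=(x-a)/\|x-a\|$.

\emph{The point $a$ has nearly correct scores.}
Put $y=U_tk_t$. By \eqref{eq:hgrad},
\[
\|(2+\nu)\theta_t+2J(p_t-1)y\|\le1,
\]
where $\nu\ge0$, and $\nu>0$ only if $\|\theta_t\|=2$. Take the inner product with $\theta_t-y/\|y\|^2$, and note that $1/\|y\|\le1.12$. If $\|\theta_t\|=2$, this gives $2(4-2.24)\le3.12$, which is false. Thus $\nu=0$, and
\begin{equation}\label{eq:near}
|p_t(a)-1|\le3/J\le\tau/2 .
\end{equation}

\emph{Almost every sample agrees at $a$.}
Let $\xi$ be typical at $a$. By \eqref{eq:hgrad}, \eqref{eq:near} and Lemma~\ref{lem:visible}(b), each block of $\nabla h_\xi(a)-\nabla h(a)$ has norm at most
\[
8J\upsilon+18\eta+80J\omega\le20\eta .
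\]
Hence $v_\xi=v+\nabla h_\xi(a)-\nabla h(a)$ lies within $1/20$ of $v$. It belongs to $\nabla h_\xi(a)+N_\X(a)$ and has norm at most $1$. It is therefore a subgradient of $\bar h_\xi$ at $a$, and so $\nabla f_\xi(a+\mu v_\xi)=v_\xi$.

\emph{A small population gradient forces $x$ near $a$.}
Suppose $\|x-a\|\ge40\mu$. Monotonicity of $\nabla f_\xi$ gives $\ip{\nabla f_\xi(x)-v_\xi}{x-a-\mu v_\xi}\ge0$. Therefore
\[
\ip{\nabla f_\xi(x)}w\ge\ip{v_\xi}w-\frac{2\mu}{\|x-a\|}\ge0.4 .
\]
The remaining samples have probability at most $\upsilon$, so $\ip{\nabla F(x)}w>1/3$. Adding a normal vector of the unit ball at $x$ cannot decrease this inner product, because $a$ lies in that ball.

Every successful output is thus within $40\mu$ of a history satisfying \eqref{eq:near}. By \eqref{eq:plip}, its projection $\widehat a$ onto $\X$ has $p_t(\widehat a)\ge1-\tau/2-120/K\ge1-\tau$ for all $t$. Theorem~\ref{thm:core} completes the proof.
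\end{proof}

\subsection{Accuracy and scaling}

\begin{lemma}[Direct sum]\label{lem:sum}
Suppose a random instance has $A$-Lipschitz samples and an $H_0$-smooth mean, and that fewer than $T$ samples find gradient norm at most $\zeta_0$ with probability at most $1/100$. For each integer $N\ge1$, there is a random instance with $\sqrt NA$-Lipschitz samples and an $(H_0/\sqrt N)$-smooth mean, on which $n\le NT/8$ samples find gradient norm at most $\zeta_0/2$ with probability at most $1/50$. Bounds on the gap and on the norm of a minimizer are multiplied by $\sqrt N$. Convexity is preserved.
\end{lemma}

\begin{proof}
Draw $N$ independent instances on separate coordinate blocks. A sample picks a uniform block $j$ and equals $\sqrt Nf^{(j)}_\xi(x_j)$. The mean is $N^{-1/2}\sum_jF^{(j)}(x_j)$, which has the stated regularity. Gradient norm at most $\zeta_0/2$ forces $\|\nabla F^{(j)}(x_j)\|\le\zeta_0$ in at least $3N/4$ blocks. At most $N/8$ blocks receive $T$ or more samples. Given the block choices, each other block is solved with probability at most $1/100$, because the other blocks supply only independent randomness. Markov's inequality bounds the success probability by $(1/100)/(5/8)<1/50$.
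\end{proof}

By \eqref{eq:gold}, the new instance is also hard for $(\delta,\epsilon)$-stationarity with
\begin{equation}\label{eq:params}
\epsilon=\zeta_0/4,\qquad\delta=\zeta_0\sqrt N/(4H_0).
\end{equation}
Rescaling values and locations preserves $L/\epsilon$, $R/\delta$, $HR/\epsilon$ and $\Delta/(\delta\epsilon)$. It therefore suffices to bound these ratios.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Apply Lemma~\ref{lem:sum} to Theorem~\ref{thm:impossible}, with $A=1$, $\zeta_0=1/3$ and $H_0=K^{T+1}$. The resulting ratios are $L/\epsilon=12\sqrt N$ and $R/\delta=HR/\epsilon=12H_0$. Take $N=\lfloor L^2/(144\epsilon^2)\rfloor$ and the largest $T$ with $12T^{130(T+1)}\le\kappa$. Then $T\ge c\log\kappa/\log\log\kappa$.
\end{proof}

\section{Radius Amplification}\label{sec:nonconvex}

We now prove Theorem~\ref{thm:nonconvex}. Define the compact sets
\[
V=\{a\in\X:p_t(a)=1\ \forall t\},\qquad V_\xi=\{a\in\X:p_{\xi,t}(a)=1\ \forall t\}.
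\]
If $V_\xi$ is empty, replace it by $\{0\}$.

\subsection{Geometry of the feasible sets}

\begin{lemma}[Near convexity and local agreement]\label{lem:geometry}
Put $\beta=24\eta$. The set $V$ is nonempty, and the following hold.
\begin{enumerate}
\item[(a)] If a probability measure on $V$ has support of diameter $\varsigma$, its mean is within $\beta\varsigma$ of $V$.
\item[(b)] If $z\in V$ and $\xi$ is typical at $z$, then $\dist(z,V_\xi)\le\upsilon$.
\item[(c)] If $z\in\X$ and $\xi$ is typical at $z$, then every $a\in V_\xi$ has $\dist(a,V)\le\beta\|a-z\|+\upsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mathrm{res}(a)=(K^{-t}(p_t(a)-1))_{t\le T}$. We first prove
\begin{equation}\label{eq:repair}
\dist(a,V)\le8\|\mathrm{res}(a)\|\qquad(a\in\X).
\end{equation}
Construct $a'\in V$ one block at a time. Given its first $t-1$ blocks, let $y=U_tk_t(a')$, so that $\|y\|\ge0.8$. Move $\theta_t$ toward $0$ or toward $2y/\|y\|$ until its inner product with $y$ is $1$. The distance moved is at most $7|\ip{\theta_t}y-1|$. By \eqref{eq:klip},
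\[
\|a_t'-a_t\|\le7|\mathrm{res}_t(a)|+28\omega\|a'-a\|.
\]
Since $28\omega\sqrt T\le1/8$, this proves \eqref{eq:repair}. For regular $\xi$ the same argument applies to $V_\xi$ with the sample scores, because Lemma~\ref{lem:visible}(a) gives $\|M_{\xi,t}k_t(a')\|\ge0.8$.

For (a), let $\bar a$ be the mean. Then $p_t(\bar a)-1=\E_a\ip{\theta_t}{U_t(k_t(\bar a)-k_t(a))}$. Thus $|\mathrm{res}_t(\bar a)|\le4\omega\varsigma$, and \eqref{eq:repair} applies. Part (b) follows from Lemma~\ref{lem:visible}(b) and the sample version of \eqref{eq:repair}. For (c), apply Lemma~\ref{lem:visible}(a) at $a$, and \eqref{eq:plip} with $M=G_{\xi,t}$. They give
\[
|\mathrm{res}_t(a)|\le2K^{-t}\upsilon+2\eta\|a_t-z_t\|+4\eta\omega\|a-z\|.
\]
Hence $\|\mathrm{res}(a)\|\le3\eta\|a-z\|+\upsilon/8$, and \eqref{eq:repair} finishes the proof.
\end{proof}

\subsection{A magnifying objective}

\paragraph{Key idea.}
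A clock $s$ controls an embedding of the histories in which distances grow with $s$. The objective rewards advancing the clock. It penalizes the distance to a mixture of embedded feasible histories, and the variance of that mixture. A spread-out mixture pushes the clock backward. By near convexity, a concentrated mixture can be stationary in space only if it is essentially one point, and then the clock moves forward.

Put $S=\lceil1100T\log T\rceil$ and $\ell=\sqrt{\log S}$. For $0\le j\le S$, let $\lambda_j=e^{j/4}$. Let $\Gamma_j$ be a Hilbert-space feature map for the Gaussian kernel,
\[
\ip{\Gamma_j(a)}{\Gamma_j(a')}=\exp(-\lambda_j\|a-a'\|^2).
\]
Define
\[
w_j(s)=\log(1+e^{s-j}),\qquad\rho_j=\sqrt{w_j},\qquad\Phi_s(a)=(\rho_j(s)\Gamma_j(a))_{j=0}^S .
\]
We work in the Hilbert direct sum for now, and pass to a finite-dimensional subspace at the end. We have $w_j'\le w_j\le e^{s-j}$. For $j\le s$ we also have $w_j\asymp1+s-j$ and $w_j'\ge1/2$. Summing gives
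\begin{equation}\label{eq:embed}
\|\rho'(s)\|\le C\ell,\qquad\|D\Phi_s\|\le Ce^{s/8},\qquad\|D^2\Phi_s\|\le Ce^{s/4}.
\end{equation}
Here we used that the first two unit directional derivatives of $\Gamma_j$ have squared norms $2\lambda_j$ and $12\lambda_j^2$.

\begin{lemma}[Expansion]\label{lem:expand}
Let $0\le s\le S+2$, let $a,a'\in\X$, and put $D=\|\Phi_s(a)-\Phi_s(a')\|$. Then $\partial_s(D^2)\ge cD^2/(1+D)$. For a universal $c_0>0$, the condition $D\le c_0$ implies $\|a-a'\|\le Ce^{-s/8}D$.
\end{lemma}

\begin{proof}
Assume $a\ne a'$, and put $j_0=-8\log\|a-a'\|\ge0$ and $v=s-j_0$. Then $D^2=2\sum_jw_j\chi_j$ with $\chi_j\asymp\min\{1,e^{(j-j_0)/4}\}$. There is an index $j\in[s-2,s]$.

If $v\le0$, that index and \eqref{eq:embed} show that $D^2$ and $\partial_s(D^2)$ are both comparable to $e^{v/4}=e^{s/4}\|a-a'\|^2$. If $v\ge0$, then $c\le D^2\le C(1+v)^2$. That index and the indices in $[j_0,s]$ then give $\partial_s(D^2)\ge c(1+v)$. Both claims follow.
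\end{proof}

For a nonempty compact $Z\subseteq\X$, let $\mathcal C_Z(s)$ be the closed convex hull of $\Phi_s(Z)$. Put
\begin{align}
\Psi_Z(s,x)&=\min_{m\in\mathcal C_Z(s)}\big\{2\|x-m\|^2+\|\rho\|^2-\|m\|^2\big\}\notag\\
&=\dist(2x,\mathcal C_Z(s))^2-2\|x\|^2+\|\rho\|^2,\label{eq:Psi}
\end{align}
and $\phi_Z=\sqrt{1+\Psi_Z}$. The minimizer $m$ is the projection of $2x$. By compactness, $m=\E_a\Phi_s(a)$ for some probability measure on $Z$. For this measure write
\[
\nu_j=\E_a\Gamma_j(a),\quad u=\|x-m\|,\quad
W=\sum_jw_j(1-\|\nu_j\|^2),\quad W'=\sum_jw_j'(1-\|\nu_j\|^2).
\]
Then $\Psi_Z=2u^2+W$, and $W$ is the variance of $\Phi_s(a)$. The vector $(\nu_j)$ is the unique minimizer over a compact convex set independent of $s$. By Danskin's theorem, $\Psi_Z$ is $C^1$, with
\begin{equation}\label{eq:danskin}
\nabla_x\Psi_Z=4(x-m),\qquad
|\partial_s\Psi_Z-W'|=4\Big|\sum_j\rho_j'\ip{x_j-m_j}{\nu_j}\Big|\le C\ell u .
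\end{equation}
Cauchy--Schwarz gives $W'\le C\ell\sqrt W$. Hence $\phi_Z$ is $\Lambda$-Lipschitz with $\Lambda=C\ell\ge1$. It is also $C$-smooth in $x$, because projections onto convex sets are nonexpansive.

\begin{lemma}[Clock dichotomy]\label{lem:dichotomy}
There are universal $\gamma,c_2>0$ such that the following holds with $\zeta=c_2/\ell$. If $s\le S+2$ and $\|\nabla_x\phi_V(s,x)\|\le2\zeta$, then either
\[
\partial_s\phi_V\ge2\gamma,
\qquad\text{or}\qquad
|\partial_s\phi_V|\le\gamma/2\ \text{ and }\ \dist(x,\Phi_s(V))\le c_0/2 .
\]
\end{lemma}

\begin{proof}
The hypothesis says $u\le\zeta\phi_V$, and so $\phi_V^2\le2(1+W)$. Let $d(a)=\|\Phi_s(a)-m\|$. Since $\|\Phi_s(a)\|=\|\rho\|$,
\[
d(a)^2=W-2\ip m{\Phi_s(a)-m}.
\]
The projection property gives $\ip{m+2(x-m)}{\Phi_s(a)-m}\le0$ on $V$, with equality on the support of the measure. Thus $d(a)^2\ge W-4u\,d(a)$ on $V$, and $d(a)^2\le W+4u\,d(a)$ on the support. It follows that
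\begin{equation}\label{eq:equi}
d(a)\ge\sqrt W-2u\ \text{ on }V,\qquad d(a)\le\sqrt W+4u\ \text{ on the support}.
\end{equation}
In particular, the embedded support has diameter at most $D_*=2\sqrt W+8u$. We choose a small constant $c_1$, then $\gamma$, then $c_2$.

\emph{Case $s\ge0$ and $W\ge c_1$.}
For independent $a,a'$ from the measure, $W=\frac12\E D^2$ and $W'=\frac12\E\,\partial_s(D^2)$. Lemma~\ref{lem:expand} gives $W'\ge cW/(1+D_*)$. Hence $W'/(2\phi_V)\ge cW/(1+W)\ge3\gamma$ for a suitable $\gamma$. By \eqref{eq:danskin}, $\partial_s\phi_V\ge3\gamma-Cc_2\ge2\gamma$.

\emph{Case $s\ge0$ and $W<c_1$.}
Now $D_*\le c_0$, so the support has diameter at most $Ce^{-s/8}D_*$ in $\X$. Let $\bar a$ be its mean. Taylor's theorem and \eqref{eq:embed} give $\|m-\Phi_s(\bar a)\|\le CD_*^2$. Lemma~\ref{lem:geometry}(a) gives $a'\in V$ with $\|\Phi_s(\bar a)-\Phi_s(a')\|\le C\beta D_*$. For small $c_1$, \eqref{eq:equi} yields
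\[
\sqrt W-2u\le d(a')\le C(D_*+\beta)D_*\le D_*/4 .
\]
Thus $\sqrt W\le8u\le C\zeta$. Since $W'\le W$, equations \eqref{eq:danskin} and \eqref{eq:equi} give the second alternative.

\emph{Case $s<0$.}
By \eqref{eq:embed}, $\sqrt W\le C\operatorname{diam}\X\le\zeta$. The second alternative follows in the same way.
\end{proof}

Let $P$ be the convex function with minimum $0$ whose derivative is $-\gamma$ on $(-\infty,S]$, is $2\Lambda$ on $[S+1,\infty)$, and is linear in between. With $\alpha=c\zeta^2/\ell$ for a small $c$, define
\[
f_Z(s,x)=P(s)+\frac1{2\alpha}\int_{s-\alpha}^{s+\alpha}\phi_Z(s',x)\,ds' .
\]
For every $Z$, this function is nonnegative and $C\ell$-Lipschitz, and $f_Z(0,0)\le CS$. The $s$-derivative of the integral term is a difference quotient of $\phi_Z$. Hence $f_Z$ is smooth with constant $C\ell/\alpha\le C\ell^4$.

\begin{lemma}[Stationary localization]\label{lem:localize}
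If $\|\nabla f_V(s,x)\|\le\zeta$, then any $\widehat a\in\X$ minimizing $\|x-\Phi_s(\widehat a)\|$ has $p_t(\widehat a)\ge1-\tau$ for all $t$.
\end{lemma}

\begin{proof}
For $s\ge S+1$ we have $\partial_sf_V\ge\Lambda$, so $s<S+1$. Apply Lemma~\ref{lem:tools}(c) to $\phi_V(s',\cdot)-\phi_V(s'',\cdot)$. It shows that $\nabla_x\phi_V$ varies by at most $C\sqrt{\ell\alpha}\le\zeta$ over the averaging window. Lemma~\ref{lem:dichotomy} therefore applies throughout that window. By continuity of $\partial_s\phi_V$, the same alternative holds throughout.

The first alternative would give $\partial_sf_V\ge\gamma>\zeta$. The second would give $\partial_sf_V\le-\gamma/2<-\zeta$ if $s\le S$. Hence $s\in[S,S+1]$, and $x$ is within $c_0/2$ of $\Phi_s(a)$ for some $a\in V$. Lemma~\ref{lem:expand} gives $\|\widehat a-a\|\le Ce^{-S/8}$. By \eqref{eq:plip}, the scores of $\widehat a$ differ from $1$ by at most $CK^Te^{-S/8}\le\tau$.
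\end{proof}

\subsection{The population objective}

Take the sample function $f_\xi=f_{V_\xi}$, with mean $F$. The sets $V_\xi$ and $V$ need not be close at fine scales everywhere. A fixed point $x$, however, correlates with the features of only a few small neighborhoods at each scale. Local agreement on those neighborhoods suffices.

\begin{lemma}[Population comparison]\label{lem:compare}
For all $s\le S+2$ and all $x$, we have $\|\nabla F(s,x)-\nabla f_V(s,x)\|\le\zeta/4$.
\end{lemma}

\begin{proof}
We first compare values. Fix $s\le S+3$ and $x$, so that $\|\rho\|\le CS$. Let $m$ be the projection of $2x$ onto $\mathcal C_V(s)$, and put $y=2x-m$. Then $\|y\|\le CS\phi_V$.

\emph{Upper estimate.}
Write $m$ as a mean over $V$ and apply Lemma~\ref{lem:geometry}(b) at each point. With \eqref{eq:embed} and Fubini's theorem, this gives
\[
\E_\xi\dist(m,\mathcal C_{V_\xi})\le C(e^{S/8}+S)\upsilon\le T^{-4}.
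\]
By \eqref{eq:Psi}, $\E_\xi(\Psi_{V_\xi}-\Psi_V)_+\le CST^{-4}\phi_V$.

\emph{Lower estimate.}
Convexity of the squared norm gives
\begin{equation}\label{eq:lower}
\Psi_V-\Psi_{V_\xi}\le2\max_{a\in V_\xi}\ip y{\Phi_s(a)-m}.
\end{equation}
Let $Z_j=\{a\in\X:|\ip{y_j}{\Gamma_j(a)}|>T^{-4}\|y_j\|\}$. Let $\mathcal N_j\subseteq Z_j$ be a maximal set with pairwise distances at least $\varrho_j=\sqrt{9\log T/\lambda_j}$. Features of distinct points of $\mathcal N_j$ have inner product at most $T^{-9}$. Pairing their signed sum with $y_j$ gives
\[
|\mathcal N_j|^2T^{-8}\le|\mathcal N_j|+|\mathcal N_j|^2T^{-9},
\]
so $|\mathcal N_j|\le2T^8$. Put $\mathcal N=\{0\}\cup\bigcup_j\mathcal N_j$. This set does not depend on $\xi$. With probability at least $1-T^{-4}$, the sample is typical at all its points.

On that event take $a\in V_\xi$ and put $\varsigma=\dist(a,\mathcal N)$. Lemma~\ref{lem:geometry}(c) gives $a'\in V$ with $\|a-a'\|\le\beta\varsigma+\upsilon$. If $\varsigma\le2\varrho_j$, then
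\[
\|\Gamma_j(a)-\Gamma_j(a')\|\le\sqrt{2\lambda_j}\,(2\beta\varrho_j+\upsilon)\le T^{-4}.
\]
If $\varsigma>2\varrho_j$, both points are farther than $\varrho_j$ from $\mathcal N_j$, so neither lies in $Z_j$. In both cases, $|\ip{y_j}{\Gamma_j(a)-\Gamma_j(a')}|\le2T^{-4}\|y_j\|$.

Since $\ip y{\Phi_s(a')-m}\le0$, the right side of \eqref{eq:lower} is at most $4T^{-4}\|\rho\|\|y\|$. Off the event it is at most $4\|\rho\|\|y\|$. Thus $\E_\xi(\Psi_V-\Psi_{V_\xi})_+\le CS^2T^{-4}\phi_V$.

\emph{From values to gradients.}
We have $|\phi_{V_\xi}-\phi_V|\le|\Psi_{V_\xi}-\Psi_V|/\phi_V$. The two estimates give $|F-f_V|\le1/T$ for $s\le S+5/2$. Both functions are $C\ell^4$-smooth. Lemma~\ref{lem:tools}(c) bounds the difference of their gradients by $C\ell^2/\sqrt T\le\zeta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Each $\Gamma_j(\X)$ is compact, so it lies within $\upsilon$ of a fixed finite-dimensional subspace. Restrict $x$ to the direct sum of these subspaces. By \eqref{eq:danskin}, for $s\le S+2$ the discarded component of any sample gradient has norm at most $CS\upsilon\le\zeta/4$. For $s\ge S+1$, every sample has $s$-derivative at least $1$.

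Consequently, gradient norm at most $\zeta/2$ for the restricted mean implies $\|\nabla f_V\|\le\zeta$. Lemma~\ref{lem:localize} and Theorem~\ref{thm:core} show that fewer than $T$ samples achieve this with probability at most $1/100$.

Apply Lemma~\ref{lem:sum} with $A=C\ell$, $H_0=C\ell^4$, $\zeta_0=\zeta/2$ and gap $CS$. Since $\ell^2\asymp\log T$, the parameters \eqref{eq:params} have ratios
\[
\frac L\epsilon\le C\sqrt N\log T,\qquad\frac\Delta{\delta\epsilon}\le CT\log^4T .
\]
Choose $T=\lfloor c\kappa/\log^4\kappa\rfloor$ and $N=\lfloor cL^2/(\epsilon^2\log^2\kappa)\rfloor$. The hypotheses make $T$ large and $N\ge1$, and $NT/8$ is the claimed bound.
\end{proof}

\section{Exact Stationarity in Finite Dimension}\label{sec:upper}

\paragraph{Key idea.}
The density of the estimator \eqref{eq:est} contains the determinant of the empirical Hessian. Removing one sample can change this determinant drastically. The relative losses sum to at most $d$, however, whatever the size of the Hessians. The estimator is therefore stable in total variation on average, and this controls even discontinuous gradients.

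\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The smooth case.}
Suppose first that the samples $f_i=f_{\xi_i}$ are $C^2$. Replace the constraint and the quadratic term by a strongly convex $C^2$ function $\psi$ on $\R^d$. The estimator solves $G(x)=b$, where $G=\nabla\psi+n^{-1}\sum_i\nabla f_i$ is a diffeomorphism. Given the samples, its density is
\[
\varphi(G(x))\det G'(x),
\]
where $\varphi$ is the density of $b$. Let $x^{(i)}$ be defined in the same way with $G_i=G-\nabla f_i/n$. Put
\[
l_i(x)=\frac1n\operatorname{tr}\big(G'(x)^{-1}\nabla^2f_i(x)\big).
\]
All Hessians are positive semidefinite, so $\sum_il_i\le d$. The eigenvalues of $G'^{-1}\nabla^2f_i/n$ lie in $[0,1]$, and therefore $\det G_i'\ge(1-l_i)\det G'$. At $G(x)=b$ we also have
\[
\frac{\varphi(G_i(x))}{\varphi(G(x))}\ge\exp\Big(-\frac{\|b\|}L-\frac1{2n}\Big).
\]
Let $\mathrm{TV}_i$ be the total variation distance between the laws of $\widehat x$ and $x^{(i)}$, given the samples. It is the mean, under the first law, of the positive part of one minus the density ratio. Hence
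\begin{equation}\label{eq:tv}
\frac1n\sum_i\mathrm{TV}_i\le\frac dn+\sqrt{\frac dn}+\frac1{2n}\le\frac52\sqrt{\frac dn}.
\end{equation}

Put $e_i=\nabla F-\nabla f_i$, $\bar e=n^{-1}\sum_ie_i$ and $t=L/\sqrt n$. The map $\chi(z)=z/\max\{\|z\|,t\}$ has norm at most $1$ and is $t^{-1}$-Lipschitz. At $\widehat x$,
\[
\|\bar e\|\le t+\ip{\chi(\bar e)}{\bar e}
\le t+\frac{4L^2}{nt}+\frac1n\sum_i\ip{\chi(\bar e-e_i/n)}{e_i}.
\]
The $i$th inner product has absolute value at most $2L$. Evaluating it at $x^{(i)}$ instead changes its conditional mean by at most $4L\,\mathrm{TV}_i$. After that change its expectation is zero, because $x^{(i)}$ and the function $\bar e-e_i/n$ are independent of $\xi_i$. By \eqref{eq:tv}, $\E\|\bar e(\widehat x)\|\le15L\sqrt{d/n}$. Since $\nabla(F+\psi)(\widehat x)=b+\bar e(\widehat x)$,
\begin{equation}\label{eq:smoothbound}
\E\|\nabla(F+\psi)(\widehat x)\|\le16L\sqrt{d/n}.
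\end{equation}

\emph{Removing smoothness.}
Convolve the samples with a smooth probability density supported in the ball of radius $k^{-2}$. Let $F_k$ be their mean. Let $\psi_k$ be $\frac\lambda2\|x\|^2$ plus the same convolution of $k\dist(\cdot,X)$. The convolutions change values uniformly by $O(1/k)$. By strong convexity, the resulting estimators $x_k$ converge to $\widehat x$, for each fixed data set and $b$.

Pass to the limit in the subgradient inequality for $F_k+\psi_k$, tested at points of $X$. Every limit point of $\nabla(F_k+\psi_k)(x_k)$ then lies in $\partial F(\widehat x)+N_X(\widehat x)+\lambda\widehat x$. Fatou's lemma and \eqref{eq:smoothbound} give
\[
\E\dist\big(0,\partial F(\widehat x)+N_X(\widehat x)+\lambda\widehat x\big)\le16L\sqrt{d/n}.
\]

\emph{Removing the quadratic term.}
Let $x^*$ be the minimizer with $\|x^*\|\le R$. Every $v\in\partial F(\widehat x)+N_X(\widehat x)$ satisfies $\ip v{\widehat x-x^*}\ge0$. Thus
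\[
\|v\|\le\|v+\lambda(\widehat x-x^*)\|\le\|v+\lambda\widehat x\|+L/\sqrt n,
\]
which completes the proof.
\end{proof}

\section{Open Problems}

\paragraph{Optimal dependence on the dimension.}
At constant accuracy, exact convex stationarity needs between $\log\log d/\log\log\log d$ and $d$ samples, up to constants. The tensor powers in our construction account for the weak lower bound. Is the term $d/n$ in \eqref{eq:tv} a feature of the problem or only of the estimator?

\paragraph{The power of the logarithm.}
For smooth convex risks, Theorem~\ref{thm:convex} and \cite{FSS} place the exponent of $\log(HR/\epsilon)$ between $1$ and $3$. The upper bound splits the error budget evenly across scales. It is unclear whether errors at different scales must add.

\appendix
\section{External Tools}

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] \textup{\cite{DS}} Let a $d\times m$ matrix, $d\ge m$, have independent $\mathcal N(0,1/d)$ entries. With probability at least $1-2e^{-du^2/2}$, all its singular values lie within $\sqrt{m/d}+u$ of $1$.
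\item[(b)] \textup{(Hoeffding)} The average of $r$ independent variables in $[-B,B]$ exceeds its mean by $u$ or more with probability at most $\exp(-ru^2/(2B^2))$. The same bound holds for the lower tail.
\item[(c)] If $f$ is $H$-smooth and $|f|\le\varepsilon$ on the ball of radius $\sqrt{\varepsilon/H}$ about $x$, then $\|\nabla f(x)\|\le2\sqrt{\varepsilon H}$.
\end{enumerate}
\end{lemma}

Part (c) follows from $f(x+tv)-f(x-tv)\ge2t\|\nabla f(x)\|-Ht^2$, where $v$ is the unit gradient direction and $t=\sqrt{\varepsilon/H}$.

\end{document}
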